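\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}

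\title{\textbf{The Seeded Staircase: A Minimum Cut Determines \\ the Complexity of Invariant Causal Predictor Discovery}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\small\textit{``Block what you can and randomize what you cannot.''} --- Box, Hunter and Hunter
\end{center}

\begin{abstract}
\noindent Invariant causal prediction finds the direct causes of a response by searching over subsets of $p$ covariates, and the search is NP-hard. We determine which patterns of random perturbation make it tractable. Environments arrive in sequence. In each one, an unknown set of ancestors of the response, whose equations are linear, receive small unobserved random perturbations, while an adaptive adversary may reset every mechanism except the linear equation of the response. Let $r$ be the size of a smallest vertex cut between the unrandomized ancestors and the response. We prove that $r$ governs both identification and computation. For every graph, the shortest list guaranteed to contain the causal set has length of order exactly $p^r$. A staircase that enumerates seed blocks of size at most $r$, and then moves one variable at a time, computes such a list in time $p^{r+O(1)}$. It uses two observations from each of polylogarithmically many environments, is valid at all arrival times simultaneously, and recovers the causal set whenever exhaustive search has a margin. Conversely, under the randomized exponential time hypothesis, every graph requires time $p^{\Omega(r)}$, even with such a margin. A family of graphs is therefore tractable if and only if its cuts are bounded. The algorithm rests on a simple principle: when the causes are randomized, the causal predictor is the invariant predictor of least variance.
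\end{abstract}

\section{Introduction}

The equation linking a response to its direct causes stays fixed when the rest of the system is disturbed. Invariant Causal Prediction (ICP) turns this into a method by testing every subset of the covariates for invariance across environments \citep{peters2016}. \citet{gu2025} showed that the underlying search is NP-hard, and asked which additional conditions permit efficient estimation.

\citet{fokoue2026} approaches the search with a sequential staircase, sHAIL-Causal, under a \emph{Richness} condition: the law of every causal parent varies across environments. His simulations show that single-variable greedy search can fail under Richness, because adding a true parent can make the invariance statistic worse. They also show that the failure can be repaired by first enumerating small seed blocks and then imposing a calibrated acceptance threshold. The repair has no proof, and it raises a general question. When does a bounded seed followed by greedy ascent succeed, how large must the seed be, and could another algorithm do without it?

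We answer this question in a model that randomizes some ancestors of the response and leaves the other mechanisms to an adversary. The answer is one integer, the \emph{Richness deficiency} $r$: the least number of variables that meet every directed path from an unrandomized ancestor to the response.

There are four results. First, for arbitrary hypothesis classes, randomizing the causes makes the causal function the least variable of all predictors with invariant residual mean (Section~\ref{sec:general}). Second, this principle survives partial randomization, provided the variables of a cut are used as instruments (Section~\ref{sec:richness}). Third, seeds of size $r$ followed by single-variable moves give an anytime-valid procedure with explicit thresholds. Its coverage needs neither faithfulness nor a monotone invariance statistic (Section~\ref{sec:upper}). Fourth, lower bounds hold for every graph and every choice of randomized vertices (Section~\ref{sec:lower}). The last two results combine into the dichotomy of Theorem~\ref{thm:main}.

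Two cases show the range of the theorem. If all ancestors are randomized, no seed is needed and the running time is nearly linear in $p$, however the descendants behave. If every parent is randomized but each has an unrandomized parent of its own, the exponent must grow linearly with the number of parents, as it does for exhaustive search.

\section{The General Least-Variance Principle}
\label{sec:general}

\subsection{What the Saturation Signal Should Measure}

Consider the chain $Y=X_1+\varepsilon$, $X_2=Y+N_2$, with standard normal noises and a mean of $X_1$ that varies across environments. Every predictor
\[
(1-c)X_1+cX_2 \;=\; X_1+c(\varepsilon+N_2)
\]
has the same residual law in all environments. Goodness of fit selects $c=1/2$. The causal value $c=0$ is the one that minimizes the variance of the \emph{predictor}. This is an instance of a general fact.

\begin{proposition}[Least variance]
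\label{prop:general}
Let $f^\ast$ be bounded, and let $P^0$ be a random law of $(X,Y)$ under which $\E[Y\mid f^\ast(X)]=f^\ast(X)$. Let the environment have law $dP_a\propto \exp\{a f^\ast(X)\}\,dP^0$, where $a$ has a Lebesgue density given $P^0$. Call a square-integrable $h$ \emph{mean-invariant} if $\E_a[Y-h(X)]=0$ almost surely. Then $f^\ast$ is mean-invariant, and every mean-invariant $h$ satisfies, under the pooled law,
\[
\Var h(X)\;=\;\Var f^\ast(X)+\E\big(h(X)-f^\ast(X)\big)^2 .
\]
\end{proposition}

\begin{proof}
Reweighting by a function of $f^\ast(X)$ preserves the conditional law of $Y$ given $f^\ast(X)$, so $f^\ast$ is mean-invariant. Put $u=h-f^\ast$. For almost every $P^0$, the real-analytic function $a\mapsto\E_a u$ vanishes on a set of positive measure, and hence everywhere. Its derivative is $\Cov_a(f^\ast,u)$. Therefore $\E_a u=\E_a[f^\ast u]=0$, and averaging over environments gives the identity.
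\end{proof}

Along any staircase $\mathcal H_0\subseteq\mathcal H_1\subseteq\cdots$, the least variance of a mean-invariant predictor thus reaches its floor once the class contains $f^\ast$. No spurious feature can lower it further.

\subsection{From Least Variance to Seeding}

Now let $X_1=X_3+N_1$ and $Y=X_1+\varepsilon$, where $N_1$ is randomly shifted and $X_3$ is centered and unperturbed. The predictor $X_1-X_3$ is mean-invariant and less variable than $X_1$, so the principle fails. It is restored if the residual must also be uncorrelated with $X_3$. This is the role of a seed: it is a guess at a few variables that can serve as \emph{instruments}. A seed need not contain any parent of $Y$.

\section{Related Work}

\textbf{Invariant prediction and its cost.} Our invariance statistic uses the moment conditions of \citet{fan2024}, whose estimator enumerates subsets, as ICP does. \citet{zhang2026} replace enumeration by mixed-integer programming. Besides proving NP-hardness, \citet{gu2025} give an estimator that is efficient when small subsets already expose the spurious variables. \citet{zhou2026} prove conditional hardness for invariant subspace recovery. Our theorem classifies all perturbation patterns, with upper and lower bounds in terms of the same graph parameter. The seed-then-ascend design and the summable error budget over arrivals are taken from \citet{fokoue2026}.

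\textbf{Additive interventions.} Causal Dantzig \citep{rothenhausler2019} and NegDRO \citep{wang2024} are efficient when the whole system is linear and the environments differ by additive interventions. They allow hidden confounding of the response, which we do not. We allow all coefficients among the covariates to change adversarially, and all non-ancestors to be nonlinear. Combining an adversary with a small random perturbation follows semirandom and smoothed analysis \citep{feige2001,spielman2004}.

\textbf{Instrumental variables.} The least-norm solution of an underidentified moment equation is a standard target, and it can be estimated under a source condition \citep{bennett2023}. Proposition~\ref{prop:source} \emph{derives} such a condition for the causal predictor from a graph cut. Products of independent residuals go back to jackknife IV \citep{angrist1999}; see \citet{vanderlaan2025} and \citet{schur2026} for many small environments. With an empty seed, our objective is a Tikhonov-regularized jackknife criterion of that kind. \citet{pfister2022} use disjoint paths from \emph{instruments} to parents to identify sparse effects. Our paths start at \emph{unrandomized} variables and measure computational cost. \citet{ahuja2021} add a variance penalty to invariant learning as an information bottleneck.

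\textbf{Greedy optimization.} Our single-variable moves are those of \citet{frank1956}, analysed without convexity as in \citet{lacoste2016}. Bounding the statistical error of every near-stationary point follows \citet{loh2015}.

\section{Setup and Core Definitions}
\label{sec:setup}

Write $X=(X_0,X_1,\dots,X_p)$ with $X_0=1$, and $\supp\beta=\{j\ge1:\beta_j\ne0\}$.

A \textbf{pattern} $(G,T)$ consists of a directed acyclic graph $G$ on $A\cup\{Y\}$, in which every vertex of $A$ is an ancestor of $Y$, and a set $T\subseteq A$ of randomized vertices. The parents of $Y$ form the causal set $S^\ast$. In a model with this pattern, $A$ is an unknown subset of $\{1,\dots,p\}$, and $\beta^\ast$ is a fixed vector with support $S^\ast$.

\begin{definition}[Environment stream]
\label{def:model}
Given the entire past $\F_{e-1}$, environment $e$ is produced in three steps.
\begin{enumerate}[leftmargin=1.8em]
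\item An adversary, possibly using private randomness, chooses a base model
\[
X_j=F_{e,j}(X_{\mathrm{pa}(j)},N_j)\ \ (j\in A\setminus T),\qquad
X_j=b_{e,j}^\top X_{\mathrm{pa}(j)}+N_j\ \ (j\in T),
\]
\[
Y=\beta^{\ast\top}X+\varepsilon .
\]
The functions and coefficients are arbitrary. The noises are independent, $\varepsilon$ is centered, and $N_j$ has all exponential moments for $j\in T$. The remaining covariates have an arbitrary conditional law given $(X_A,Y)$.
\item For each $j\in T$, an independent $a_{e,j}\sim\mathcal N(0,\rho^2)$ is drawn, and the law of $N_j$ is reweighted in proportion to $\exp(a_{e,j}N_j)$. For standard normal noise, this shifts the mean by $a_{e,j}$.
\item The learner sees two independent draws $(X^e,Y^e)$ and $(\tilde X^e,\tilde Y^e)$ from the resulting law $P_e$.
\end{enumerate}
\end{definition}

We write $\E_e$ and $\Cov_e$ for moments under $P_e$. At arrival time $t$, the symbol $\Eb[\,\cdot\,]=t^{-1}\sum_{e\le t}\E[\,\cdot\mid\F_{e-1}]$ denotes the average of a quantity evaluated in environment $e$. We usually suppress $t$.

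\begin{definition}[Second-moment and invariance statistics]
For $0\le k\le p$, put
\begin{align*}
\Sigma&=\Eb[XX^\top], & Q_k(\beta)&=\Eb\Big[\big(\E_e[X_k(Y-\beta^\top X)]\big)^2\Big],\\
\hat\Sigma&=\frac1t\sum_{e\le t}X^eX^{e\top}, & \hat Q_k(\beta)&=\frac1t\sum_{e\le t}X_k^e\tilde X_k^e\,(Y^e-\beta^\top X^e)(\tilde Y^e-\beta^\top\tilde X^e).
\end{align*}
For a seed $R\subseteq\{1,\dots,p\}$, let $Q_R=\sum_{k\in R\cup\{0\}}Q_k$. The invariance statistic is $I(\beta)=\max_{k\in\{0\}\cup\supp\beta}Q_k(\beta)$. Define $\hat Q_R$ and $\hat I$ in the same way.
\end{definition}

\begin{definition}[Saturation signal]
Given $K\ge2$ and $\delta\in(0,1)$, set
\[
q_t=\log\frac{2t^2(p+2)^3}{\delta},\qquad \eta_t=\Big(\frac{q_t^5}{t}\Big)^{1/4},\qquad \tau_t=161K^{15}\eta_t .
\]
The objective for seed $R$ is $\hat\Phi_R(\beta)=\beta^\top\hat\Sigma\beta+\eta_t^{-1}\hat Q_R(\beta)$, and its saturation signal is
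\[
\sat_R(\beta)=\max_{\|b\|_1\le K}\nabla\hat\Phi_R(\beta)^\top(\beta-b).
\]
\end{definition}

The maximum is attained at a multiple of a coordinate vector. The signal is therefore the best rate of improvement available from a move toward a single variable.

\begin{algorithm}[ht]
\caption{The seeded staircase at arrival time $t$}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} the first $t$ environments; seed size $m$; constants $K,\delta$
\For{each $R\subseteq\{1,\dots,p\}$ with $|R|\le m$}
  \State $\beta\gets0$
  \While{$\sat_R(\beta)>\eta_t$}
    \State choose $j\in\{0,\dots,p\}$ maximizing $|\partial_j\hat\Phi_R(\beta)|$
    \State let $b$ have the single nonzero entry $b_j=-K\sign\partial_j\hat\Phi_R(\beta)$
    \State replace $\beta$ by a minimizer of $\hat\Phi_R$ on the segment $[\beta,b]$
  \EndWhile
  \State $\hat\beta_R\gets\beta$
  \State obtain $\check\beta_R$ from $\hat\beta_R$ by zeroing the entries $j\ge1$ of modulus at most $1/(2K)$
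\EndFor
\State \Return the list $\mathcal L_t=\{\supp\check\beta_R:|R|\le m\}$ and $\hat S_t=\bigcap\{\supp\check\beta_R:\hat I(\check\beta_R)\le\tau_t\}$
\end{algorithmic}
\end{algorithm}

If no candidate is accepted, we set $\hat S_t=\varnothing$. Algorithm~\ref{alg} is not told $G$, $T$ or the perturbations. Throughout, running times count real arithmetic operations, and randomized algorithms may draw standard normal variables.

\section{The Richness Deficiency, Precisely Stated}
\label{sec:richness}

\begin{definition}[Deficiency]
A \textbf{cut} is a set $R\subseteq A$ that meets every directed path from $A\setminus T$ to $Y$, where a path includes its first vertex. The \textbf{deficiency} $r$ of the pattern is the least size of a cut.
\end{definition}

Since $S^\ast$ is a cut, $r\le|S^\ast|$. We have $r=0$ exactly when all ancestors are randomized. If an arbitrarily large unrandomized network acts on randomized parents through one common variable, then $r=1$.

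Given a cut $R$, let $J$ be the set of vertices of $A$ with a directed path to $Y$ that avoids $R$. Then $J\subseteq T$, and every parent of a vertex in $J\cup\{Y\}$ lies in $J\cup R$. Substituting the equations of $J$ in reverse topological order gives
\begin{equation}
\label{eq:decomp}
\beta^{\ast\top}X\;=\;\beta_0^\ast+\sum_{j\in J}\theta_{e,j}N_j+\sum_{k\in R}\theta_{e,k}X_k .
\end{equation}
The vector $\theta_e$ collects the total effects on $Y$ when the cut is held fixed. It may vary with $e$, but it depends only on the base model.

\begin{assumption}[$K$-regularity]
\label{as:reg}
For a constant $K\ge2$, the following hold almost surely for all $e$.
\begin{enumerate}[label=(\roman*)]
\item Each coordinate $Z$ of $(X^e,Y^e)$ has $\E[\exp(Z^2/K^2)\mid\F_{e-1}]\le2$, and $\E[X^eX^{e\top}\mid\F_{e-1}]\succeq\Id/K$.
\item $\|\beta^\ast\|_1\le K$, and $|\beta_j^\ast|\ge1/K$ for $j\in S^\ast$.
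\item $\rho\ge1/K$, and $\|\theta_e\|_2\le K$ for one fixed minimum cut $R^\ast$.
\end{enumerate}
\end{assumption}

Our bounds are polynomial in $K$, so the perturbations may be polynomially small in $p$. The assumption implies $r\le|S^\ast|\le K^2$, $\Eb Z^2\le K^2$ and $\Eb Z^4\le2K^4$.

\begin{definition}[Margin]
A model has \textbf{margin} $\gamma\in(0,1]$ if, at every $t$, $I(\beta)\ge\gamma$ whenever $\|\beta\|_1\le K$ and $S^\ast\not\subseteq\supp\beta$.
\end{definition}

A margin is what exhaustive search uses to reject the predictors that omit a parent. We assume it only where we say so. The next proposition is the quantitative, seeded form of Proposition~\ref{prop:general}.

\begin{proposition}[A cut supplies the missing instruments]
\label{prop:source}
In a $K$-regular model, let $\beta\in\mathbb R^{p+1}$ and $\Delta=\beta-\beta^\ast$. For $k\in A\cup\{0\}$, the statistic $Q_k(\beta)=\Eb[(\E_e[X_k\,\Delta^\top X])^2]$ is a quadratic form in $\Delta$. Moreover,
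\[
|\beta^{\ast\top}\Sigma\Delta|\;\le\;2K^3\sqrt{Q_{R^\ast}(\beta)} .
\]
In particular, $\beta^\ast$ is the unique minimizer of $\beta^\top\Sigma\beta$ subject to $Q_{R^\ast}(\beta)=0$.
\end{proposition}

\begin{proof}
The first claim holds because $\E_e[X_k\varepsilon]=0$ for $k\in A\cup\{0\}$. For the second, put $u=\Delta^\top X$ and condition on the past and the base model $P^0$. The environment then has law $dP_a\propto\exp(a^\top N_T)\,dP^0$, with $a\sim\mathcal N(0,\rho^2\Id)$.

By Assumption~\ref{as:reg}(i), $\E_a\|X\|_2^2$ is integrable over $a$ for almost every base model. Hence $\int\|X\|_2^2\exp(a^\top N_T)\,dP^0$ is finite for almost all $a$, and by convexity for all $a$. The map $a\mapsto\E_au$ is therefore smooth, with partial derivatives $\Cov_a(N_j,u)$. These are integrable over $a$, since $N_j$ is linear in $X$. Gaussian integration by parts \citep{stein1981} gives
\[
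\E\big[\Cov_a(N_j,u)\mid P^0\big]=\rho^{-2}\,\E\big[a_j\,\E_au\mid P^0\big],\qquad j\in T.
\]

Apply \eqref{eq:decomp} with $R=R^\ast$, and write $D=\beta_0^\ast+\sum_{j\in J}\theta_{e,j}N_j$. Then
\[
\E_e[\beta^{\ast\top}X\,u]=\sum_{j\in J}\theta_{e,j}\Cov_e(N_j,u)+\E_eD\,\E_eu+\sum_{k\in R^\ast}\theta_{e,k}\E_e[X_ku].
\]
Since $\theta_e$ is fixed before $a_e$ is drawn, averaging yields
\[
\beta^{\ast\top}\Sigma\Delta=\Eb\sum_{k\in R^\ast\cup\{0\}}w_k\,\E_e[X_ku],
\qquad w_0=\rho^{-2}\sum_{j\in J}\theta_{e,j}a_{e,j}+\E_eD,\quad w_k=\theta_{e,k}\ \ (k\in R^\ast).
\]
Now $\E_eD=\E_eY-\sum_{k\in R^\ast}\theta_{e,k}\E_eX_k$, so
\[
(\Eb\|w\|_2^2)^{1/2}\le K/\rho+(K+K^2\sqrt r)+K\le K^2+2K+K^3\le2K^3 .
\]
The Cauchy--Schwarz inequality proves the bound. If $Q_{R^\ast}(\beta)=0$, it gives $\beta^\top\Sigma\beta=\beta^{\ast\top}\Sigma\beta^\ast+\Delta^\top\Sigma\Delta$, and the last claim follows from $\Sigma\succ0$.
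\end{proof}

\section{Main Theorem}

The \textbf{recovery problem} for a pattern is the following. Given $p$, $K$, $\gamma$ and access to the stream, output $S^\ast$ with probability at least $2/3$ in every $K$-regular model with that pattern and margin $\gamma$. The algorithm may know the pattern, but not which covariates occupy its vertices.

The randomized exponential time hypothesis (rETH) states that, for some $\epsilon>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\epsilon N})$.

\begin{theorem}[The Deficiency Determines the Complexity]
\label{thm:main}
Consider any pattern, with $g=|A|$ ancestors and deficiency $r$.
\begin{enumerate}[label=(\alph*)]
\item \emph{Identification.} In every $K$-regular model, $\poly(K)\log^5(2p/\delta)$ environments suffice to produce at most $(p+1)^r$ sets that include $S^\ast$ with probability $1-\delta$. Any procedure with this coverage for $K=4p^2$, whatever its data and time, returns on average at least $(1-\delta)\lfloor p/g\rfloor^r$ sets in some such model.
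\item \emph{Computation.} The recovery problem is solved in time $(p+1)^{r+1}\poly(K/\gamma,\log p)$ from $\poly(K/\gamma)\log^5(2p)$ environments. Under rETH, there is an absolute constant $c>0$ such that any algorithm solving it in time $O(p^{\alpha}(K/\gamma)^{\alpha'})$, with $\alpha,\alpha'\ge0$, has
\[
\alpha+6\alpha'+4\;\ge\;cr .
\]
\end{enumerate}
The polynomials do not depend on the pattern. Consequently, under rETH, recovery over a family of patterns is possible in time $\poly(p,K,1/\gamma)$ if and only if the deficiencies in the family are bounded.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} with $m=r$, aborting any run that exceeds the stated time. The lower bound in (a) is trivial for $r=0$, and is Theorem~\ref{thm:lower}(a) otherwise.

For the lower bound in (b), let $r\ge1$. By the sparsification reductions of \citet{ipz2001}, rETH gives $c_0>0$ such that 3-colourability of $N$-vertex graphs has no bounded-error algorithm of time $O(2^{c_0N})$. Split the vertices of such a graph into $r$ nearly equal groups. Form an $r$-partite graph whose $i$th part consists of the proper colourings of group $i$, and join two colourings when they are compatible. Its parts have size at most $3^{\lceil N/r\rceil}$, and it has an $r$-clique exactly when the original graph is 3-colourable. Theorem~\ref{thm:lower}(b) decides this in time $O(3^{(\alpha+6\alpha'+4)N/r})$. The claim follows with $c=c_0/\log_23$.

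Finally, fixed exponents $\alpha,\alpha'$ cannot satisfy this inequality for unbounded $r$.
\end{proof}

\section{Anytime-Valid Recovery by the Seeded Staircase}
\label{sec:upper}

\begin{theorem}[Guarantees for Algorithm~\ref{alg}]
\label{thm:upper}
In a $K$-regular model, run Algorithm~\ref{alg} with $m\ge r$. With probability at least $1-\delta$, the following hold simultaneously for all $t\ge1$.
\begin{enumerate}[label=(\alph*)]
\item The algorithm stops after $(p+1)^{m+1}\poly(K,m,t,q_t)$ operations, and $|\mathcal L_t|\le(p+1)^m$.
\item $\|\hat\beta_{R^\ast}-\beta^\ast\|_2^2\le40K^9\eta_t$. The union over seeds of the corresponding balls is thus a confidence sequence for $\beta^\ast$.
\item If $160K^{11}\eta_t<1$, then $S^\ast\in\mathcal L_t$ and $\hat S_t^{\mathrm{exh}}\subseteq\hat S_t\subseteq S^\ast$, where
\[
\hat S_t^{\mathrm{exh}}=\bigcap\{\supp\beta:\|\beta\|_1\le K,\ \hat I(\beta)\le\tau_t\}
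\]
is the result of exhaustive search with the same test. If also $m=r=0$, then $\hat S_t=S^\ast$.
\item If the model has margin $\gamma>162K^{15}\eta_t$, then $\hat S_t=S^\ast$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $v(\beta)=(-\beta,1)$, $Q_k(\beta)=v^\top M_kv$ and $\hat Q_k(\beta)=v^\top\hat M_kv$, with $M_k,\hat M_k$ symmetric. Put $\eta=\eta_t$ and $\epsilon=6K^4\eta^2$. We work on the event of Proposition~\ref{prop:calib} below, on which every entry of $\hat\Sigma-\Sigma$ and $\hat M_k-M_k$ has modulus at most $\epsilon$. All iterates lie in the ball $\|\beta\|_1\le K$.

\textbf{Step 1 (every ascent saturates).} The entries of $\Sigma$ and $M_k$ have modulus at most $2K^4$. Set
\[
H=\eta+4K^2\big(1+(m+1)/\eta\big)(2K^4+\epsilon).
\]
Then $|\hat\Phi_R|\le H$ on the ball. For the vertex $b$ chosen by the algorithm and $0\le\lambda\le1$,
\[
\hat\Phi_R\big(\beta+\lambda(b-\beta)\big)\le\hat\Phi_R(\beta)-\lambda\sat_R(\beta)+\lambda^2H .
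\]
Taking $\lambda=\eta/(2H)$ shows that each move lowers $\hat\Phi_R$ by at least $\eta^2/(4H)$. There are therefore at most $8H^2/\eta^2$ moves per seed. A move, or an evaluation of $\hat I$, takes $O(tp)$ operations directly from the data. There are at most $(p+1)^m$ seeds, which proves (a).

\textbf{Step 2 (saturation with a correct seed forces accuracy).} If $\eta>1$, then (b) follows from $\|\hat\beta_{R^\ast}-\beta^\ast\|_2\le2K$. Assume $\eta\le1$. Let $\beta=\hat\beta_{R^\ast}$, let $\Delta=\beta-\beta^\ast$, and let $\Phi$ be the population version of $\hat\Phi_{R^\ast}$. By Proposition~\ref{prop:source},
\begin{align*}
\nabla\Phi(\beta)^\top\Delta&=2\Delta^\top\Sigma\Delta+2\beta^{\ast\top}\Sigma\Delta+2Q_{R^\ast}(\beta)/\eta\\
&\ge2\Delta^\top\Sigma\Delta-4K^3\sqrt{Q_{R^\ast}(\beta)}+2Q_{R^\ast}(\beta)/\eta
\;\ge\;2\Delta^\top\Sigma\Delta-2K^6\eta .
\end{align*}
Since $\|\Delta\|_1\le2K$, $\|v(\beta)\|_1\le3K/2$ and $r+1\le2K^2$,
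\[
\big|(\nabla\hat\Phi_{R^\ast}(\beta)-\nabla\Phi(\beta))^\top\Delta\big|\le4K^2\epsilon+6(r+1)K^2\epsilon/\eta\le13K^4\epsilon/\eta=78K^8\eta .
\]
The vector $\beta^\ast$ lies in the ball, so $\nabla\hat\Phi_{R^\ast}(\beta)^\top\Delta\le\sat_{R^\ast}(\beta)\le\eta$. Together these inequalities give $2\Delta^\top\Sigma\Delta\le80K^8\eta$. As $\Sigma\succeq\Id/K$, part (b) follows.

\textbf{Step 3 (the causal set is listed and accepted).} Under the condition in (c), $\|\Delta\|_2<1/(2K)$. Hence $\check\beta=\check\beta_{R^\ast}$ has support $S^\ast$, and
\[
\|\check\beta-\beta^\ast\|_1^2\le(|S^\ast|+1)\|\Delta\|_2^2\le80K^{11}\eta .
\]
For $k\in S^\ast\cup\{0\}$, Jensen's inequality and $\Eb[X_j^2X_k^2]\le2K^4$ give $Q_k(\check\beta)\le160K^{15}\eta$. Throughout the ball, and for every $k$,
\begin{equation}
\label{eq:Qerr}
|\hat Q_k-Q_k|\le(3K/2)^2\epsilon\le K^{15}\eta .
\end{equation}
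Thus $\hat I(\check\beta)\le\tau_t$, and so $\hat S_t\subseteq S^\ast$. Every accepted candidate also appears in the exhaustive intersection, so $\hat S_t^{\mathrm{exh}}\subseteq\hat S_t$. When $m=0$, the only candidate is $\check\beta$. This proves (c).

\textbf{Step 4 (a margin gives equality).} The condition in (d) implies the one in (c). By \eqref{eq:Qerr}, a candidate that omits a parent has $\hat I\ge\gamma-K^{15}\eta>\tau_t$ and is rejected.
\end{proof}

\subsection{Finite-Sample Calibration of $\eta_t$}

\begin{proposition}[Time-uniform moment bound]
\label{prop:calib}
Under Assumption~\ref{as:reg}(i), with probability at least $1-\delta$, all entries of $\hat\Sigma-\Sigma$ and $\hat M_k-M_k$ have modulus at most $6K^4\eta_t^2$, for all $k$ and all $t\ge1$.
\end{proposition}

\begin{proof}
Before symmetrization there are at most $(p+2)^3$ entries. Each has the form $t^{-1}\sum_{e\le t}\xi_e$, where $\xi_e=\Pi_e-\E[\Pi_e\mid\F_{e-1}]$ and $\Pi_e$ is a product of four observed coordinates, possibly including $X_0=1$. Here we use that the two draws are independent given $P_e$.

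Let $q=q_t\ge2$. The inequality $x^{2q}\le(2q)^{2q}\exp(x-2q)$ for $x\ge0$ gives $\|Z\|_{L^{4q}}^4\le K^4q^2$ for each coordinate $Z$. By H\"older's inequality, $\|\xi_e\|_{L^q}\le2K^4q^2$. Martingale differences satisfy $\|\sum_e\xi_e\|_{L^q}^2\le(q-1)\sum_e\|\xi_e\|_{L^q}^2$ for $q\ge2$ \citep{rio2009}. Each entry therefore has $L^q$ norm at most $2K^4\eta_t^2$.

By Markov's inequality, an entry exceeds three times this value with probability at most $3^{-q}\le\delta/(2t^2(p+2)^3)$. Summing over entries and over $t$ gives at most $\pi^2\delta/12<\delta$.
\end{proof}

\begin{remark}[Two observations are necessary]
Let $X_1\sim\mathcal N(a_e,1)$ with $\rho=1$, and let $Y=X_1/2+\varepsilon$ and $X_2=Y/2+N_2$, with centered Gaussian noises of variance $3/2$. Here $r=0$. Single observations from successive environments are i.i.d., and their law is unchanged by swapping $X_1$ and $X_2$. One observation per environment therefore cannot identify the parent.
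\end{remark}

\section{Why Seeding Cannot Be Avoided}
\label{sec:lower}

An \emph{$r$-clique} of an $r$-partite graph consists of pairwise adjacent vertices, one from each part.

\begin{theorem}[Lower Bounds for Every Pattern]
\label{thm:lower}
Fix a pattern with $g$ ancestors and deficiency $r\ge1$.
\begin{enumerate}[label=(\alph*)]
\item For every $p\ge g$, there are $\lfloor p/g\rfloor^r$ models with this pattern, all $4p^2$-regular, that have distinct causal sets and the same law for the stream $(P_e)_{e\ge1}$.
\item Suppose the recovery problem is solvable in time $O(p^\alpha(K/\gamma)^{\alpha'})$, with $\alpha,\alpha'\ge0$. Then a bounded-error algorithm decides in time $O(n^{\alpha+6\alpha'+4})$ whether an $r$-partite graph with parts of size at most $n$ has an $r$-clique.
\end{enumerate}
Implied constants may depend on the pattern. Part (b) holds even if the recovery algorithm works only for i.i.d.\ Gaussian environments, and may request their exact means and covariances.
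\end{theorem}

The difficulty is that a reduction must randomize the true ancestors without knowing which covariates they are. We do this by randomizing all candidates in a way that is consistent with each of them being the true one.

\subsection{The Construction}

By Menger's theorem, $A$ contains $r$ vertex-disjoint directed paths from $A\setminus T$ to $S^\ast$, possibly of length zero. Stop each path at its first vertex in $S^\ast$, and then start it at its last vertex outside $T$. On each resulting path, only the first vertex lies outside $T$ and only the last lies in $S^\ast$. Let path $i$ have $\ell_i\ge0$ edges.

Take an $r$-partite graph with nonempty parts $V_1,\dots,V_r$ of size at most $n$, with $d$ vertices in total, and let $p\ge gn$. Give each $c\in V_i$ its own copy $X_{c,0},\dots,X_{c,\ell_i}$ of path $i$. Give each ancestor off the paths one covariate, and pad with further covariates to reach $p$. Let $O$ index these last two kinds of covariate, and let $O^\ast\subseteq O$ index the parents of $Y$ among them.

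In each environment, draw the following parameters independently:
\begin{itemize}[leftmargin=1.4em]
\item standard normal numbers $\mu_i$ for $i\le r$, $a_o$ for $o\in O$, and $a_{c,l}$ for $c\in V_i$, $1\le l\le\ell_i$;
\item a uniform sign $\zeta_{cc'}=\zeta_{c'c}$ for each pair of distinct non-adjacent vertices. All other entries of the matrix $\zeta$ are zero.
\end{itemize}
Given these parameters, let $N_{c,l}\sim\mathcal N(a_{c,l},1)$, $X_o\sim\mathcal N(a_o,1)$ and a Gaussian vector $(U,W)\in\mathbb R^{d+1}$ be independent, with
\begin{gather*}
\E_eU_c=\mu_i\ \ (c\in V_i),\qquad \E_eW=\sum_i\mu_i,\\
\Cov_e(U)=\Id+\frac{\zeta}{2d},\qquad\Cov_e(U_c,W)=1,\qquad\Var_eW=3d .
\end{gather*}
This covariance is positive definite, since $\Cov_e(U)\succeq\Id/2$ and the Schur complement is at least $3d-2d$. Finally, with $B_i=\sum_{c\in V_i}\sum_lN_{c,l}$, define
\begin{equation}
\label{eq:gadget}
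X_{c,l}=U_c+B_i-\sum_{l'>l}N_{c,l'}\quad(c\in V_i),\qquad
Y=W+\sum_iB_i+\sum_{o\in O^\ast}X_o .
\end{equation}
An environment or an observation can be generated in $O(p^3)$ operations, without knowing any clique.

\begin{proposition}[Every clique is a causal explanation]
\label{prop:valid}
If $(c_1,\dots,c_r)$ is an $r$-clique, then \eqref{eq:gadget} is a $4p^2$-regular model with the given pattern and $\rho=1$. Its causal set is $\{(c_i,\ell_i):i\le r\}\cup O^\ast$.
\end{proposition}

\begin{proof}
Place path $i$ on $X_{c_i,0},\dots,X_{c_i,\ell_i}$. By \eqref{eq:gadget},
\[
X_{c_i,0}=U_{c_i}+\sum_{c\in V_i\setminus\{c_i\}}\sum_lN_{c,l},\qquad X_{c_i,l}=X_{c_i,l-1}+N_{c_i,l},
\]
\[
Y=\sum_iX_{c_i,\ell_i}+\sum_{o\in O^\ast}X_o+\varepsilon,\qquad\varepsilon=W-\sum_iU_{c_i}.
\]
Because the $c_i$ form a clique, the $U_{c_i}$ are uncorrelated and $\Cov_e(\varepsilon,U_{c_i})=0$. Hence the Gaussian variables $X_{c_i,0}$, $N_{c_i,l}$, $X_o$ and $\varepsilon$ are mutually independent under $P_e$, and $\varepsilon\sim\mathcal N(0,3d-r)$. These are structural equations for $G$, with weight one on the paths and on the edges into $Y$, and weight zero elsewhere.

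Let the adversary draw all parameters except the shifts of vertices in $T$, and take as base model the law with those shifts set to zero. The conditional law of the non-ancestors is the one induced by that Gaussian law. The noises of the vertices in $T$ are standard normal and independent of all other latent coordinates. Reweighting them as in Definition~\ref{def:model} therefore restores exactly the omitted shifts, and produces $P_e$.

It remains to check regularity with $K=4p^2$. Given only $\zeta$, each nonconstant observed coordinate is a centered Gaussian of variance at most $4p$, which gives the tail condition. The vector $(U,N,X_O)$ has covariance at least $\Id/2$. It is recovered from the covariates by
\[
N_{c,l}=X_{c,l}-X_{c,l-1},\qquad U_c=X_{c,0}-\sum_{c'\in V_i\setminus\{c\}}(X_{c',\ell_i}-X_{c',0}).
\]
This map has entries in $\{0,\pm1\}$, and hence operator norm at most $p$. So $\E XX^\top\succeq\Id/(2p^2)$. Lastly, $\beta^\ast$ and $\theta_e$ have entries in $\{0,1\}$, since each ancestor has at most one path to $Y$ of nonzero weight.
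\end{proof}

\subsection{Diagnosing the Invariant Predictors}

\begin{proposition}[Every nearly invariant predictor contains a clique]
\label{prop:margin}
Let $\omega=1/(20p^2)$. If $I(\beta)<\omega^2$, then $\supp\beta\supseteq\{(c_i,\ell_i):i\le r\}\cup O^\ast$ for some $r$-clique. If the graph has exactly one $r$-clique, the model therefore has margin $1/(400p^4)$.
\end{proposition}

\begin{proof}
For $c\in V_i$, $1\le l\le\ell_i$ and $o\in O$, put
\[
u_c=\sum_{l'=0}^{\ell_i}\beta_{c,l'},\qquad x_i=1-\sum_{c\in V_i}u_c,\qquad
\nu_{c,l}=x_i+\sum_{l'<l}\beta_{c,l'},\qquad\nu_o=\mathbf 1\{o\in O^\ast\}-\beta_o .
\]
The residual $\Xi=Y-\beta^\top X$ equals $-\beta_0+W-\sum_cu_cU_c+\sum_{c,l}\nu_{c,l}N_{c,l}+\sum_o\nu_oX_o$.

\textbf{Means.} We have $\E_e\Xi=-\beta_0+x^\top\mu+\nu^\top a$, so
\[
Q_0(\beta)=\beta_0^2+\|x\|_2^2+\|\nu\|_2^2<\omega^2 .
\]
In particular $\beta_o\ne0$ for $o\in O^\ast$. Next, $u_c-\beta_{c,\ell_i}$ equals $\nu_{c,\ell_i}-x_i$ if $\ell_i\ge1$, and zero if $\ell_i=0$. Hence $\sum_{c\in V_i}\beta_{c,\ell_i}\ge1-\omega-2d\omega>0$. We may thus choose $c_i\in V_i$ with $\beta_{c_i,\ell_i}\ne0$.

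\textbf{Covariances.} Fix $c=c_i$ and $k=(c,\ell_i)$, so that $X_k=U_c+B_i$ and $Q_k(\beta)<\omega^2$. Then
\[
\E_e[X_k\Xi]=\underbrace{1-u_c-\frac1{2d}\sum_{c'}\zeta_{cc'}u_{c'}}_{\Gamma_c}
+\sum_{c'\in V_i}\sum_l\nu_{c',l}+\E_eX_k\,\E_e\Xi .
\]
Take $L^2$ norms over the environment. The double sum has modulus at most $\sqrt p\,\omega$. The last term is a product of Gaussian variables with second moments at most $p$ and $\omega^2$. By Cauchy--Schwarz and the Gaussian fourth-moment bound, its norm is at most $\sqrt{3p}\,\omega$. Thus $\|\Gamma_c\|_{L^2}<4p\omega$. Since the signs are independent, this reads
\[
(1-u_c)^2+\frac1{4d^2}\sum_{\substack{c'\ne c\\ c'\text{ not adjacent to }c}}u_{c'}^2\;<\;\frac1{25p^2}.
\]
As $d\le p$, we get $u_{c_i}>4/5$, while $|u_{c'}|<2/5$ for every other vertex $c'$ not adjacent to $c_i$. This holds for every $i$, so the $c_i$ are pairwise adjacent.
\end{proof}

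\subsection{Proof of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{(a)} Apply the construction to the complete $r$-partite graph with parts of size $n=\lfloor p/g\rfloor$. Proposition~\ref{prop:valid} gives $n^r$ explanations of the same stream, and their causal sets are distinct.

\textbf{(b)} We first isolate a clique, in the manner of \citet{valiant1986}. Process the parts in order. For each part, draw $h$ uniformly from $\{1,\dots,\lceil\log_2n\rceil+1\}$ and keep each of its vertices independently with probability $2^{-h}$.

Suppose that $n_i\ge1$ vertices of $V_i$ lie in some clique when that part is reached. One admissible value of $h$ has $1/4<n_i2^{-h}\le1/2$. For this value, exactly one of these vertices survives with probability at least $n_i2^{-h}(1-n_i2^{-h})\ge1/8$. In that case a clique remains, and every remaining clique contains the survivor. So if the graph has a clique, exactly one survives all $r$ stages with probability at least $(8\lceil\log_2n\rceil+8)^{-r}$.

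Discard the trial if a part becomes empty. Otherwise, run the recovery algorithm on \eqref{eq:gadget} for its allotted time, with $p=gn$, $K=4p^2$ and $\gamma=1/(400p^4)$. Answer yes if its output is the causal set attached to a clique, which is checked directly. If the surviving clique is unique, Propositions~\ref{prop:valid} and~\ref{prop:margin} show that this happens with probability at least $2/3$. If there is no clique, it never happens.

Since $K/\gamma=1600p^6$, a trial costs $O(n^{\alpha+6\alpha'+3})$ operations, including simulation. It suffices to make $O(\log^rn)=O(n)$ trials.
\end{proof}

\begin{remark}[Per-parent Richness is not enough]
In \eqref{eq:gadget} the mean of every parent varies across environments, so the Richness condition of \citet{fokoue2026} holds. For $r$ disjoint chains $X_i'\to X_i\to Y$ with $T=\{X_1,\dots,X_r\}$, every parent is even randomized directly, and the deficiency is still $r$. Under rETH, no fixed seed size combined with any polynomial-time refinement succeeds on all of these patterns.
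\end{remark}

\section{Conclusion}

The cost of invariant causal discovery is set by the number of disjoint routes along which unrandomized variation can reach the response. Once these routes are cut by seeds, a least-variance staircase finds the causal predictor by single-variable moves. Each route multiplies the worst-case number of indistinguishable causal sets by a factor of order $p$. When a margin removes that ambiguity, a computational cost of $p^{\Omega(r)}$ remains under rETH.

Four questions are left open. First, the exponent of the list length is exact, but that of the running time is determined only up to a constant factor. Second, the powers of $K$ and $\log p$ are not optimized, and the thresholds are far too conservative for direct practical use. Third, the graphical theorem needs linear equations at the response and the randomized vertices, and no hidden confounding of the response; Proposition~\ref{prop:general} removes linearity only when no seed is needed. Fourth, the lower bounds take the worst case over mechanisms. They allow zero weights among the ancestors and coordinated changes outside $T$, and generic mechanisms may be easier.

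\end{document}
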